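\documentclass[12pt,a4paper]{article}

\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{mathabx}
\usepackage[round]{natbib}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\W}{\mathbb{W}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ip}[1]{\lfloor #1 \rfloor}
\newcommand{\vep}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\title{How large can the dimension be in multiplier tests for change-point detection based on half-spaces?}
\author{Claude}
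\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kolmogorov--Smirnov tests for change-point detection, calibrated with standard normal multipliers, are studied for $n$ independent observations whose dimension $d$ grows with $n$. If $d(\log n)^{5/2}=o(\sqrt n)$, the multiplier approximation of the null law is consistent in the Prokhorov metric, for half-spaces and for orthants, whatever the law of the data. In the same range, the tests based on all half-spaces have asymptotically exact level under a small-ball condition that holds, for instance, for every log-concave law other than a point mass. If $d/\sqrt n\to\infty$, contaminating such a law by a mass of at most $d/n$ can make the tests reject with probability tending to one. The result on the level does not follow from the size of the class: for some classes of sets, the test based on the maximum fails once the Vapnik--\v Chervonenkis dimension is of larger order than $n^{1/3}\log n$. The proofs rest on a Gaussian approximation for maxima of bounded sums with arbitrary covariance, and on a dimension-free anti-concentration inequality for half-spaces.
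\end{abstract}

\section{Introduction}

Consider independent random vectors $X_1,\dots,X_n$ in $\R^d$ and the hypothesis
\begin{equation}
\label{H0}
H_0:\ X_1,\dots,X_n \mbox{ have a common, unknown law } P,
\end{equation}
to be tested against a change of law at an unknown time. Given a class $\FF$ of indicator functions, the observations before and after time $\ip{ns}$ can be compared through
\begin{equation}
\label{Dn}
\D_n(s,f)=\frac1{\sqrt n}\sum_{i=1}^n c_i(s)f(X_i),\qquad c_i(s)=\1(i\le\ip{ns})-\frac{\ip{ns}}n,\qquad s\in[0,1],\ f\in\FF.
\end{equation}
The associated Kolmogorov--Smirnov statistics are
$$
T_{n,\vee}=\sup_{s\in[0,1]}\sup_{f\in\FF}|\D_n(s,f)|\qquad\mbox{and}\qquad T_{n,+}=\int_0^1\sup_{f\in\FF}|\D_n(s,f)|\,\dd s.
$$
\citet{GomHor99} calibrated the first one with random multipliers when $\FF$ consists of lower-left orthants. \citet{HKQ13} justified multiplier calibration for any fixed Donsker class with a square integrable envelope. Their simulations, run with normal multipliers in dimension at most three, led them to recommend $T_{n,+}$ with half-spaces for multivariate data. Their theory keeps $d$ fixed. The purpose of this work is to find out how large $d$ may be.

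The bootstrap over half-spaces in fixed dimension goes back to \citet{BerMil86} and \citet{Rom88}. For a class whose Vapnik--\v Chervonenkis (VC) dimension $v$ grows with $n$, the usual tools are Gaussian approximations for the maximum of $p$ sums, with $\log p$ of order $v\log n$. Ignoring logarithms, the couplings of \citet{CCK14,CCK16} have vanishing error when $v\ll n^{1/4}$. The bounds in Kolmogorov distance of \citet{DenZha20} and \citet{CCKK22} require $\log p\ll n^{1/5}$. The range $\log p\ll n^{1/3}$ was reached by \citet{CCKo23} for non-degenerate covariance matrices, and it cannot be enlarged for general sums \citep{FanKoi21}. For half-spaces, $v=d+1$.

We show that the critical dimension for half-spaces is $\sqrt n$, up to a power of $\log n$, in the following sense.
\begin{enumerate}[(a)]
\item If $d(\log n)^{5/2}=o(\sqrt n)$, then, for every $P$, the statistic and its multiplier replicates are close in the Prokhorov metric to independent copies of one random variable. This holds for any class, with $v$ in place of $d$ (Theorem~\ref{thm_boot}).
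\item In the same range, the $p$-values of the half-space tests are asymptotically uniform if $P$ is within total variation distance $d/n$ of a law satisfying a small-ball condition (Theorem~\ref{thm_level}).
\item If $d/\sqrt n\to\infty$, both conclusions fail for some of the laws allowed in (b) (Proposition~\ref{prop_fail}~(i)).
\end{enumerate}
Statement (b) is the main result. No bound that depends on the class only through its size and its variances can yield it. Indeed, for some classes of sets of probability close to $1/2$, the test based on $T_{n,\vee}$ rejects $H_0$ with probability tending to one as soon as $v\gg n^{1/3}\log n$ (Proposition~\ref{prop_fail}~(ii)). In that example, the multiplier approximation is off by an amount of order about $v/\sqrt n$, while the statistic fluctuates on a scale of only about $v^{-1/2}$.

The proof of (b) therefore has two parts. Theorem~\ref{thm_gauss} shows that the error is at most of order $v/\sqrt n$, up to logarithms. Theorem~\ref{thm_anti} shows that the half-space statistics fluctuate on a scale of order one in every dimension.

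Section~\ref{theory} states the theoretical results and Section~\ref{tests} their consequences for the tests. Section~\ref{final} gives recommendations and lists what remains open. The proofs are in the appendix.

\section{Theoretical results for change-point detection}
\label{theory}

\subsection{Notation and setting}

We assume throughout that $H_0$ holds. The dimension $d$, the law $P$ and the class $\FF$ may all depend on $n$. We write $Pf=\int f\dd P$, $\bar f=f-Pf$ and $\P_nf=n^{-1}\sum_{i\le n}f(X_i)$. Every class of indicators is assumed to have a countable subclass from which all its members are obtained as pointwise limits. This holds for the class $\HH$ of closed half-spaces (including $\emptyset$ and $\R^d$) and for the class $\OO$ of lower-left orthants. Their VC dimensions are $d+1$ and $d$.

For a function $z$ on $[0,1]\times\FF$, put $\|z\|_\vee=\sup_{s,f}|z(s,f)|$ and $\|z\|_+=\int_0^1\sup_f|z(s,f)|\dd s$. The symbol $\bullet$ stands for either $\vee$ or $+$, so that $T_{n,\bullet}=\|\D_n\|_\bullet$. For $\FF=\HH$, these statistics are called $V_{n,\vee}$ and $V_{n,+}$ in \citet{HKQ13}.

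Let $\xi_1,\dots,\xi_n$ be independent standard normal variables, independent of the data. The two multiplier processes of \citet{HKQ13} are
\begin{align*}
\widecheck\D_n(s,f)&=\frac1{\sqrt n}\sum_{i=1}^nc_i(s)\,\xi_i\{f(X_i)-\P_nf\},\\
\widehat\D_n(s,f)&=\frac1{\sqrt n}\sum_{i=1}^nc_i(s)\{\xi_i-\bar\xi_i(s)\}f(X_i),
\end{align*}
where $\bar\xi_i(s)$ is the average of the multipliers over whichever of $\{1,\dots,\ip{ns}\}$ and $\{\ip{ns}+1,\dots,n\}$ contains $i$. The second process is that of \citet{GomHor99}. We denote by $T^{(1)}_{n,\bullet},\dots,T^{(N)}_{n,\bullet}$ the replicates of $\|\widecheck\D_n\|_\bullet$, or of $\|\widehat\D_n\|_\bullet$, obtained from $N$ independent sets of multipliers. All the results hold for both choices.

Finally, $\D_P$ is the centered Gaussian process with covariance
$$
\E\{\D_P(s,f)\D_P(t,g)\}=(s\wedge t-st)\,P(\bar f\bar g)
$$
and with paths continuous for its intrinsic semimetric, and $T_{P,\bullet}=\|\D_P\|_\bullet$.

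\subsection{A Gaussian approximation for maxima}

To treat the two statistics together, call $M:\R^p\to\R$ an {\em averaged maximum} if
$$
M(x)=\sum_{l}\omega_l\max_{t\in I_l}x_t,
$$
where the $I_l$ are disjoint nonempty subsets of $\{1,\dots,p\}$ and the weights $\omega_l>0$ sum to one. Let $\sigma(y)=1/(1+e^y)$.

\begin{thm}
\label{thm_gauss}
Let $Y_1,\dots,Y_n$ be i.i.d.\ centered vectors in $\R^p$ with $\|Y_1\|_\infty\le b$ for some $b\in(0,1]$. Let $S=Y_1+\dots+Y_n$, and let $G$ be a centered Gaussian vector with the covariance matrix of $S$. For all averaged maxima $M_0,\dots,M_N$ and all $\theta_0,\dots,\theta_N\in\R$,
$$
\left|\E\prod_{j=0}^N\sigma\{M_j(S)-\theta_j\}-\E\prod_{j=0}^N\sigma\{M_j(G)-\theta_j\}\right|\le C_N\,b\,\{\log(ep)\log(en)+nb^2\},
$$
where $C_N$ depends only on $N$.
\end{thm}

Nothing is assumed about the covariance matrix. For $b=n^{-1/2}$, the bound is of order $(\log p)(\log n)/\sqrt n$. The classical argument gives $(\log p)^{2/3}n^{-1/6}$ for such test functions. As in that argument \citep{Cha05,CCK14}, we smooth the maximum and interpolate between $S$ and $G$. The gain comes from the treatment of the remainder. The smoothed probabilities that a given coordinate is the largest are log-concave, which bounds their Taylor remainders from above. Their sum is easy to control, and this turns the upper bounds into a bound in $\ell^1$.

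\subsection{Application to change-point detection}

The next result extends Proposition~1 of \citet{HKQ13}, for the two statistics considered here, to classes of growing size.

\begin{thm}
\label{thm_boot}
For each $n$, let $P=P_n$ be any law and let $\FF=\FF_n$ be a class of indicators of VC dimension at most $v_n\ge1$. Assume that $v_n(\log n)^{5/2}=o(\sqrt n)$. Then, under $H_0$ and for fixed $N$, the Prokhorov distance between the law of
$$
\big(T_{n,\bullet},T^{(1)}_{n,\bullet},\dots,T^{(N)}_{n,\bullet}\big)
$$
and the law of $N+1$ independent copies of $T_{P_n,\bullet}$ tends to zero.
\end{thm}

The statistics are not rescaled here, although they are typically of order $\sqrt{v_n}$.

\subsection{Dimension-free anti-concentration for half-spaces}

Theorem~\ref{thm_boot} determines the level of a test only if $T_{P_n,\bullet}$ does not concentrate on short intervals. We prove this for half-spaces under the following affine invariant small-ball condition.

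\begin{defn}
Let $K\ge1$. A law $P$ on $\R^d$ is {\em $K$-regular} if it is not a point mass and there is a measurable weight $\rho>0$ such that $\LL=\{\rho\ell:\ell\mbox{ affine}\}$ is contained in $L^2(P)$ and
\begin{equation}
\label{smallball}
P(|h|\le\vep)\le K\sqrt\vep\qquad\mbox{for all }\vep>0\mbox{ and all }h\in\LL\mbox{ with }Ph^2=1.
\end{equation}
\end{defn}

Suppose, for example, that $P$ is not a point mass, that it has finite second moments, and that every projection of variance one has a density bounded by $K_0\ge1$. Then $P$ is $2K_0$-regular with $\rho=1$. To see this, let $Z$ be a standardized projection, $y\in\R$, $r=(1+y^2)^{1/2}$ and $\vep\le1/4$. If $r\le\vep^{-1/2}$, then $\Pr(|Z-y|\le\vep r)\le2K_0\sqrt\vep$. Otherwise this probability is at most $\Pr(|Z|\ge r/2)\le4\vep\le2\sqrt\vep$.

This example covers log-concave laws, for which $K_0=1$. It also covers vectors with independent standardized components whose densities are bounded by $K_0/\sqrt2$ \citep[Theorem~1.2]{RudVer15}. The weight $\rho$ is there to allow for heavy tails.

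\begin{thm}
\label{thm_anti}
Let $\FF=\HH$, and let $P$ be a $K$-regular law on $\R^d$ whose support spans an affine subspace of dimension $d_0$. There is a constant $C_K$, depending only on $K$, such that
\begin{equation}
\label{anti}
\sup_{x\in\R}\Pr(x\le T_{P,\bullet}\le x+\vep)\le C_K\big(\vep+e^{-d_0/C_K}\big),\qquad\vep>0.
\end{equation}
Moreover, the supremum $\omega_K(\vep)$ of the left-hand side over all $d$ and all $K$-regular laws $P$ tends to zero as $\vep\to0$.
\end{thm}

General anti-concentration inequalities for Gaussian maxima \citep{CCK15} contain the expected maximum as a factor, and that factor is of order $\sqrt{d_0}$ here. In the terminology of \citet{Cha14}, Theorem~\ref{thm_anti} rules out superconcentration. The mechanism resembles the effect of an external field on a spherical spin glass \citep{CheSen17}, with the linear part of $\D_P$ as the field. Here $P$ has no symmetry, and we use instead a robust form of the observation of \citet{Cho61} that a half-space is determined by its correlations with affine functions. Such robust forms are familiar in learning theory \citep[see e.g.][]{DKS18}.

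\section{Tests for change-point detection in high dimension}
\label{tests}

The $p$-value computed from $N$ replicates, and its limit as $N\to\infty$, are
$$
p_{n,N}=\frac1N\sum_{j=1}^N\1\big(T^{(j)}_{n,\bullet}\ge T_{n,\bullet}\big)\qquad\mbox{and}\qquad p_{n,\infty}=\Pr\big(T^{(1)}_{n,\bullet}\ge T_{n,\bullet}\mid X_1,\dots,X_n\big).
$$

\begin{thm}
\label{thm_level}
Let $\FF=\HH$, fix $K\ge1$, and assume that $d_n(\log n)^{5/2}=o(\sqrt n)$. For each $n$, let $P_n$ be a law on $\R^{d_n}$ that is $K$-regular or, more generally, within total variation distance $d_n/n$ of a $K$-regular law. Then, under $H_0$, $p_{n,\infty}$ converges weakly to the uniform law on $[0,1]$. For fixed $N$, $p_{n,N}$ converges weakly to the uniform law on $\{0,1/N,\dots,1\}$.
\end{thm}

Since the sequence $P_n$ is arbitrary, the convergence is uniform over the laws allowed. With no assumption on the law, an arbitrarily small margin keeps the level under control. For $\eta\ge0$, let $p^\eta_{n,N}=N^{-1}\sum_j\1(T^{(j)}_{n,\bullet}\ge T_{n,\bullet}-\eta)$.

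\begin{prop}
\label{prop_margin}
Under the assumptions of Theorem~\ref{thm_boot}, for all $\eta>0$ and $\alpha\in(0,1)$,
$$
\limsup_{n\to\infty}\Pr(p^\eta_{n,N}\le\alpha)\le\frac{\ip{\alpha N}+1}{N+1}.
$$
\end{prop}

The last result shows that the exponent $1/2$ cannot be improved in Theorem~\ref{thm_boot}, Theorem~\ref{thm_level} or Proposition~\ref{prop_margin}. It also shows that Theorem~\ref{thm_level} has no analogue for general classes.

\begin{prop}
\label{prop_fail}
Fix $N\ge1$.
\begin{enumerate}[(i)]
\item Let $\FF=\HH$ or $\FF=\OO$, and assume that $d_n/\sqrt n\to\infty$. There are laws $P_n$ on $\R^{d_n}$, each within total variation distance $d_n/n$ of a $2$-regular law, such that $T_{n,\bullet}-T^{(1)}_{n,\bullet}\to+\infty$ in probability under $H_0$. In particular, $\Pr(p^\eta_{n,N}=0)\to1$ for every $\eta\ge0$.
\item Assume that $v_n/(n^{1/3}\log n)\to\infty$. There are classes $\FF_n$ of VC dimension at most $v_n$, and laws $P_n$ with $\sup_{f\in\FF_n}|P_nf-1/2|\to0$, such that the $p$-value of $T_{n,\vee}$ satisfies $\Pr(p_{n,N}=0)\to1$ under $H_0$ along even $n$.
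\end{enumerate}
\end{prop}

\section{Practical recommendations and open questions}
\label{final}

The results support the use of the half-space tests, with either multiplier process, for regular data whose dimension is small compared with $\sqrt n$. They are asymptotic, and no simulations are reported. Both counterexamples are built from indicators of rare categories, so such variables call for caution. A calibration by permutations is valid under $H_0$ in every dimension and should be preferred in that case.

Theorem~\ref{thm_level} concerns the exact supremum over half-spaces. It does not cover the approximation by $m$ fixed directions used in \citet{HKQ13}. That approximation corresponds to a class of VC dimension $O(\log(m+1))$, so Theorem~\ref{thm_boot} and Proposition~\ref{prop_margin} apply to it in any dimension, provided $\log(m+1)(\log n)^{5/2}=o(\sqrt n)$.

Three questions remain. The factor $(\log n)^{5/2}$ is probably not optimal. We do not know whether Theorem~\ref{thm_anti} holds with a universal constant for all atomless laws. Finally, Proposition~\ref{prop_fail}~(i) is a worst-case statement that uses the contamination, and we do not know whether the tests fail beyond $\sqrt n$ for exactly normal data.

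\appendix

\section{Proofs}

The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on $N$, and they depend on $K$ only when written $C_K$ or $c_K$. We use the following standard facts.
\begin{enumerate}[(F1)]
\item A class of indicators of VC dimension at most $v\ge1$ has $L^2(Q)$-covering numbers at most $(C/\vep)^{Cv}$, for all $\vep\in(0,1]$ and all laws $Q$ \citep[Theorem~2.6.4]{vanWel96}.
\item Let $\GG$ be a countable class with envelope $G_e$, whose $L^2(Q)$-covering numbers at radius $\vep\|G_e\|_{L^2(Q)}$ obey the same bound. Then the expected supremum of the absolute value of its empirical process is at most $C\sqrt v\,\|G_e\|_2$ \citep[Theorem~2.14.1]{vanWel96}. If $G_e$ is a constant $B$ and $\sup_{g\in\GG}\|g\|_2\le r\le B$, it is also at most
$$
C\big\{r\sqrt{v\log(CB/r)}+Bv\log(CB/r)/\sqrt n\big\}
$$
\citep[Corollary~5.1]{CCK14}.
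\item For a subset $A$ of a Hilbert space with isonormal process $\W$, let $w(A)=\E\sup_{t\in A}\W(t)$. Then $w(A)$ is at most a constant times the integral of the square root of the metric entropy of $A$ (Dudley). It does not increase under $1$-Lipschitz maps (Sudakov--Fernique). A function of $\W$ that is $r$-Lipschitz for the Hilbert norm is sub-Gaussian around its mean with variance factor $r^2$. See \citet{BLM13}.
\end{enumerate}
We also use two classical theorems: marginals of log-concave functions are log-concave \citep{Pre73}, and a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant \citep{Kir34,Val45}.

\subsection{Proof of Theorem~\ref{thm_gauss}}

Let $F_j$ be obtained from $M_j$ by replacing each $\max_{t\in I_l}x_t$ with $b\log\sum_{t\in I_l}e^{x_t/b}$. Then $F_j$ is convex and $0\le F_j-M_j\le b\log p$. Since $\sigma$ is Lipschitz, it suffices to prove the theorem with $F_j$ in place of $M_j$.

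The partial derivative $\pi_{j,t}=\partial_tF_j$ vanishes identically if $t$ belongs to none of the sets $I_l$ of $M_j$, and such $t$ are omitted from the sums below. Otherwise
$$
\pi_{j,t}(x)=\omega_l\,e^{x_t/b}\Big/\sum_{u\in I_l}e^{x_u/b},\qquad t\in I_l.
$$
Hence $\sum_t\pi_{j,t}=1$, and $\log\pi_{j,t}$ is concave and $(2/b)$-Lipschitz for $\|\cdot\|_\infty$.

For a vector $\kappa=(\kappa_0,\dots,\kappa_N)$ of nonnegative integers with sum $|\kappa|\le N+3$, let
$$
H_\kappa=\prod_{j=0}^N\{\sigma(F_j-\theta_j)\}^{\kappa_j}.
$$
The function $\log\sigma$ is concave, decreasing and $1$-Lipschitz. Therefore $\log H_\kappa$ is concave and $|\kappa|$-Lipschitz for $\|\cdot\|_\infty$. Also, $0<H_\kappa\le1$, and each derivative of $H_\kappa$ is bounded.

Fix $s\in(0,1)$ and define
$$
\Psi_\kappa(x)=\E H_\kappa(x+\sqrt s\,G),\qquad q^{\kappa,j}_t(x)=\E(H_\kappa\pi_{j,t})(x+\sqrt s\,G).
$$
Write $q^{\kappa,j}$ for the vector with components $q_t^{\kappa,j}$, and $e_j$ for the $j$th unit vector. Since $\sigma'=-\sigma(1-\sigma)$, we have
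\begin{equation}
\label{structure}
\sum_tq_t^{\kappa,j}=\Psi_\kappa,\qquad\mbox{and}\qquad\nabla\Psi_\kappa=-\sum_{j=0}^N\kappa_j\big(q^{\kappa,j}-q^{\kappa+e_j,j}\big)\quad\mbox{if }|\kappa|\le N+2.
\end{equation}
Let $\Psi=\Psi_{(1,\dots,1)}$, let $Y$ be an independent copy of $Y_1$, and put
$$
\iota_s=\min\left\{1,\frac{\log(ep)}{ns}\right\}.
$$

\begin{lem}
\label{lem_taylor}
For all $x\in\R^p$ and $u\in[0,1]$,
$$
\E\big\|\nabla\Psi(x+uY)-\nabla\Psi(x)-u\nabla^2\Psi(x)Y\big\|_1\le Cu^2(\iota_s+b^2).
$$
\end{lem}

\begin{proof}
Fix $j$ and $\kappa$ with $|\kappa|\le N+3$, and write $q=q^{\kappa,j}$, $a_t=\nabla\log q_t(x)$ and $z_t=a_t^\top Y$. The function $\log q_t$ is $(|\kappa|+2/b)$-Lipschitz for $\|\cdot\|_\infty$, so $|z_t|\le C$. By Pr\'ekopa's theorem it is also concave, so
\begin{equation}
\label{tangent}
q_t(x+uY)\le q_t(x)e^{uz_t}.
\end{equation}

We first bound the $z_t$ in mean square. Write $G=\Sigma^{1/2}Z$, where $Z$ is standard normal and $\Sigma=n\E YY^\top$. Let $\nu_t$ be the law whose density with respect to the law of $Z$ is
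$$
z\mapsto(H_\kappa\pi_{j,t})(x+\sqrt s\,\Sigma^{1/2}z)/q_t(x).
$$
This density is at most $1/q_t(x)$. By Gaussian integration by parts, $\nu_t$ has mean $m_t=\sqrt s\,\Sigma^{1/2}a_t$. Jensen's inequality gives
$$
e^{|m_t|^2}\le\int e^{m_t^\top z}\dd\nu_t(z)\le e^{|m_t|^2/2}/q_t(x),
$$
that is, $ns\,\E z_t^2=|m_t|^2\le2\log\{1/q_t(x)\}$. The $q_t(x)$ sum to at most one, so $\sum_tq_t(x)\log\{1/q_t(x)\}\le\log(p+1)$. Together with $|z_t|\le C$, this yields
\begin{equation}
\label{fisher}
\E\sum_tq_t(x)z_t^2\le C\iota_s.
\end{equation}

We now use twice the identity
\begin{equation}
\label{l1}
\|r\|_1=2\sum_t(r_t)_+-\sum_tr_t.
\end{equation}
First take $r=q(x+uY)-q(x)$. By (\ref{tangent}), $(r_t)_+\le Cu\,q_t(x)|z_t|$. By (\ref{structure}), $|\sum_tr_t|=|\Psi_\kappa(x+uY)-\Psi_\kappa(x)|\le Cub$. Hence (\ref{fisher}) and the Cauchy--Schwarz inequality give $\E\|r\|_1\le Cu(\sqrt{\iota_s}+b)$.

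From now on, let $|\kappa|\le N+2$. The second identity in (\ref{structure}) shows that
$$
\E\|\nabla\Psi_\kappa(x+uY)-\nabla\Psi_\kappa(x)\|_1\le Cu(\sqrt{\iota_s}+b).
$$
Integrating in $u$ and using $\|Y\|_\infty\le b$, we get
\begin{equation}
\label{second}
\E\big|\Psi_\kappa(x+uY)-\Psi_\kappa(x)-uY^\top\nabla\Psi_\kappa(x)\big|\le Cu^2b(\sqrt{\iota_s}+b)\le Cu^2(\iota_s+b^2).
\end{equation}

Next take $r_t=q_t(x+uY)-q_t(x)-uY^\top\nabla q_t(x)$. By (\ref{tangent}),
$$
(r_t)_+\le q_t(x)(e^{uz_t}-1-uz_t)\le Cu^2q_t(x)z_t^2,
$$
while $\sum_tr_t$ is the remainder bounded in (\ref{second}). Thus (\ref{fisher}) and (\ref{l1}) give $\E\|r\|_1\le Cu^2(\iota_s+b^2)$. By (\ref{structure}), $\nabla\Psi$ is a signed sum of $2(N+1)$ vectors $q^{\kappa,j}$ with $|\kappa|\le N+2$, and the lemma follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm_gauss}.]
Divide by $u^2$ in Lemma~\ref{lem_taylor} and let $u\to0$. By Fatou's lemma,
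\begin{equation}
\label{third}
\E\big\|\nabla^3\Psi(x)[\,\cdot\,,Y,Y]\big\|_1\le C(\iota_s+b^2),\qquad x\in\R^p.
\end{equation}
Let $\phi(s)=\E H_{(1,\dots,1)}(\sqrt{1-s}\,S+\sqrt s\,G)$, with $G$ independent of $S$. For $s\in(0,1)$, put $u=\sqrt{1-s}$ and $S'=u(S-Y_1)$. Gaussian integration by parts and the exchangeability of the summands give
$$
\phi'(s)=\frac n2\,\E\big\{Y^\top\nabla^2\Psi(S'+uY_1)Y\big\}-\frac n{2u}\,\E\big\{Y_1^\top\nabla\Psi(S'+uY_1)\big\}.
$$
Let $\Lambda=\E\{Y^\top\nabla^2\Psi(S')Y\}$. The first expectation equals
$$
\Lambda+\int_0^u\E\,\nabla^3\Psi(S'+yY_1)[Y_1,Y,Y]\,\dd y.
$$
By (\ref{third}), applied conditionally on $(S',Y_1)$, it is within $Cb(\iota_s+b^2)$ of $\Lambda$. In the second expectation, $Y_1$ is centered and independent of $S'$. By Lemma~\ref{lem_taylor}, applied conditionally on $S'$, that expectation is within $Cu^2b(\iota_s+b^2)$ of $u\Lambda$. Therefore $|\phi'(s)|\le Cnb(\iota_s+b^2)$. To conclude, note that $\phi$ is continuous on $[0,1]$ and that
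$$
\int_0^1n\iota_s\,\dd s\le1+\log(ep)\log n\le\log(ep)\log(en).\qedhere
$$
\end{proof}

\subsection{Proof of Theorem~\ref{thm_boot}}

We begin by comparing the two multiplier processes.

\begin{lem}
\label{lem_hat}
For any classes and laws, with probability tending to one,
$$
\|\widecheck\D_n-\widehat\D_n\|_\vee\le2\big(n^{-1/2}\,T_{n,\vee}\log n\big)^{1/2}.
$$
\end{lem}

\begin{proof}
Both processes vanish when $k=\ip{ns}$ is $0$ or $n$. Otherwise, a direct computation gives
$$
\widecheck\D_n(s,f)-\widehat\D_n(s,f)=\zeta_k\,\D_n(s,f),\qquad\zeta_k=\frac{n-k}{nk}\sum_{i\le k}\xi_i+\frac k{n(n-k)}\sum_{i>k}\xi_i.
$$
Let $k'=k\wedge(n-k)$. The variable $\zeta_k$ is centered normal with variance at most $1/k'$. Hence, with probability tending to one, $|\zeta_k|\le2(\log n/k')^{1/2}$ for all $k$. Moreover, $|\D_n(s,f)|\le\min(k'/\sqrt n,T_{n,\vee})\le(k'T_{n,\vee}/\sqrt n)^{1/2}$.
\end{proof}

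\begin{proof}[\bf Proof of Theorem~\ref{thm_boot}.]
Write $v=v_n$ and $P=P_n$. We may assume that $\FF$ is countable. Set $\xi_i^{(0)}=1$. Since $\sum_ic_i(s)=0$, the process $\widecheck\D_n^{(0)}$ computed from these multipliers is $\D_n$. Below, $j$ ranges over $\{0,\dots,N\}$.

{\em Step 1: reduction to i.i.d.\ sums.} Take $n$ i.i.d.\ vectors, each made of a uniform variable on $[0,1]$, an observation with law $P$ and $N$ multipliers, all independent. Label them so that the uniform variables satisfy $U_1<\dots<U_n$. The relabelled observations and multipliers have the required joint law and are independent of $(U_1,\dots,U_n)$. Sums over all $i$ do not depend on the labelling, so they remain sums of i.i.d.\ terms. Let $\Gamma_n$ be the empirical c.d.f.\ of the $U_i$, let $\psi_s(y)=\1(y\le s)-s$, and let
$$
\A^{(j)}_n(s,f)=\frac1{\sqrt n}\sum_{i=1}^n\xi_i^{(j)}\psi_s(U_i)\bar f(X_i).
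$$
We have
$$
\widecheck\D^{(j)}_n(\Gamma_n(s),f)=\frac1{\sqrt n}\sum_{i=1}^n\xi_i^{(j)}\big[\psi_s(U_i)-\{\Gamma_n(s)-s\}\big]\big[\bar f(X_i)-\P_n\bar f\big].
$$
By (F1) and (F2), uniformly in $s$ and $f$,
\begin{gather*}
\Gamma_n(s)-s=O_\Pr(n^{-1/2}),\qquad\P_n\bar f=O_\Pr(\sqrt{v/n}),\qquad\A_n^{(j)}(s,f)=O_\Pr(\sqrt v),\\
\sum_i\xi_i^{(j)}\psi_s(U_i)=O_\Pr(\sqrt n),\qquad\sum_i\xi_i^{(j)}\bar f(X_i)=O_\Pr(\sqrt{nv}).
\end{gather*}
Expanding the product shows that $\widecheck\D^{(j)}_n(\Gamma_n(s),f)-\A_n^{(j)}(s,f)=O_\Pr(\sqrt{v/n})$ uniformly. The time change $\Gamma_n$ does not alter $\|\cdot\|_\vee$. In particular, with no restriction on $v$,
\begin{equation}
\label{size}
\|\widecheck\D_n^{(j)}\|_\vee=O_\Pr(\sqrt v).
\end{equation}

Now let $m_k=\sup_f|\widecheck\D_n^{(j)}(k/n,f)|$, so that $\|\widecheck\D_n^{(j)}\|_+=n^{-1}\sum_{k=0}^nm_k$. The time change replaces this quantity by $\sum_{k=0}^n(U_{k+1}-U_k)m_k$, with $U_0=0$ and $U_{n+1}=1$. Given the $m_k$, the latter sum has mean $(n+1)^{-1}\sum_km_k$ and variance at most $\max_km_k^2/(n+2)$. Hence, for both norms,
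$$
\|\widecheck\D_n^{(j)}\|_\bullet=\|\A_n^{(j)}\|_\bullet+O_\Pr(\sqrt{v/n}).
$$
By Lemma~\ref{lem_hat} and (\ref{size}), it suffices to prove the theorem for the variables $\|\A_n^{(j)}\|_\bullet$.

{\em Step 2: truncation and discretization.} For $j\ge1$, replace each multiplier $\xi$ with $\xi\1(|\xi|\le2\sqrt{\log n})/\tau_n$, where $\tau_n=1-O(1/n)$ is chosen to keep the variance equal to one. With probability tending to one, this only divides $\A_n^{(j)}$ by $\tau_n$, which is negligible.

Let $\FF'$ be an $n^{-1/2}$-net of $\FF$ in $L^2(P)$ with $\log|\FF'|\le Cv\log n$. Replace $(s,f)$ with $(\lceil ns\rceil/n,f')$, where $f'$ is a nearest point of $\FF'$. This changes the function $\psi_s\otimes\bar f$ by at most $n^{-1/2}$ in $L^2$. Apply (F2) to the class of these differences multiplied by the multiplier, with $r=n^{-1/2}$ and $B=C\sqrt{\log n}$. It shows that $\A_n^{(j)}$ changes uniformly by $O_\Pr\{v(\log n)^{3/2}/\sqrt n\}$. By Dudley's bound, the same discretization changes $\D_P$ uniformly by $O_\Pr\{(v\log n/n)^{1/2}\}$. Both errors tend to zero.

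{\em Step 3: Gaussian approximation.} Let $S$ be the vector with coordinates $\pm\A_n^{(j)}(l/n,f)$, for $0\le j\le N$, $1\le l\le n$ and $f\in\FF'$. It satisfies the assumptions of Theorem~\ref{thm_gauss} with $b=C(\log n/n)^{1/2}$ and $\log p\le Cv\log n$. The $N+1$ discretized norms are averaged maxima of $S$. Since $\E\xi^{(j)}\xi^{(j')}=\1(j=j')$, the Gaussian vector $G$ is formed in the same way from $N+1$ independent copies of $\D_P$. The bound of Theorem~\ref{thm_gauss} is $O\{v(\log n)^{5/2}/\sqrt n\}$. Writing $T^{(0)}_{n,\bullet}=T_{n,\bullet}$, we obtain
\begin{equation}
\label{logistic}
\sup_{\theta\in\R^{N+1}}\left|\E\prod_{j=0}^N\sigma(T^{(j)}_{n,\bullet}-\theta_j)-\prod_{j=0}^N\E\sigma(T_{P_n,\bullet}-\theta_j)\right|\to0.
\end{equation}

Let $\mu_n=\E T_{P_n,\bullet}$. By (F3), $T_{P_n,\bullet}$ has variance at most $1/16$. Every subsequence therefore has a further subsequence along which $T_{P_n,\bullet}-\mu_n$ converges weakly to some law $\nu$. Note that $\theta\mapsto\sigma(y-\theta)$ is the c.d.f.\ of $y$ plus a standard logistic variable. So (\ref{logistic}) says that the vector $(T_{n,\bullet}^{(j)}-\mu_n)_j$, with independent logistic noise added to its components, converges weakly to $\nu^{\otimes(N+1)}$ convolved with the same noise. The logistic characteristic function has no zeros. Hence $(T_{n,\bullet}^{(j)}-\mu_n)_j$ converges weakly to $\nu^{\otimes(N+1)}$. The Prokhorov distance is translation invariant and metrizes weak convergence, so the theorem follows.
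\end{proof}

\subsection{Proof of Theorem~\ref{thm_anti}}

The main step is the following lemma. It says that, if a set is nearly the graph of a Lipschitz map over a subspace, then removing that subspace removes a fixed fraction of its Gaussian width.

\begin{lem}
\label{lem_width}
Let $A$ be a subset of a Hilbert space with covering numbers at most $(C_0/\vep)^m$ for $\vep\in(0,1]$, where $C_0\ge e$. Let $\Pi$ be an orthogonal projection and $\Pi^\perp=I-\Pi$. Assume that, for some $\delta\in(0,1/4]$ and $L\ge1$,
\begin{equation}
\label{coarse}
\|t-t'\|\le\delta+L\|\Pi(t-t')\|,\qquad t,t'\in A.
\end{equation}
Then, with $\eta=1/(32L^2)$,
$$
(1-\eta/4)\,w(\Pi^\perp A)\le(1-\eta)\,w(A)+\eta\,C\delta\sqrt{m\log(C_0L/\delta)}.
$$
\end{lem}

\begin{proof}
Let $A_0$ be a maximal subset of $A$ whose images under $\Pi$ are at mutual distance at least $\delta/L$. By (\ref{coarse}), the map $\Pi t\mapsto t$ is $2L$-Lipschitz on $\Pi A_0$. Extend it to a $2L$-Lipschitz map $\Phi$ on the whole space, and let $r(t)=t-\Phi(\Pi t)$.

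For $t\in A$, there is $t_0\in A_0$ with $\|\Pi(t-t_0)\|<\delta/L$. Then $\|t-t_0\|\le2\delta$ and $\|\Phi(\Pi t)-t_0\|\le2\delta$, so $\|r(t)\|\le4\delta$. The map $r$ is $3L$-Lipschitz, and Dudley's bound gives
\begin{equation}
\label{residual}
w\{r(A)\}\le C\delta\sqrt{m\log(C_0L/\delta)}.
\end{equation}

Now let $g(t)=t-\eta\Phi(\Pi t)=(1-\eta)t+\eta r(t)$. For $\Delta=t-t'$,
\begin{align*}
\|g(t)-g(t')\|^2&\ge\|\Delta\|^2-4\eta L\|\Delta\|\,\|\Pi\Delta\|\\
&\ge(1-8\eta^2L^2)\|\Delta\|^2-\tfrac12\|\Pi\Delta\|^2\ \ge\ (1-\eta/4)^2\|\Pi^\perp\Delta\|^2,
\end{align*}
because $8\eta^2L^2=\eta/4\le1/2$. By the Sudakov--Fernique inequality,
$$
(1-\eta/4)\,w(\Pi^\perp A)\le w\{g(A)\}\le(1-\eta)w(A)+\eta\,w\{r(A)\},
$$
and (\ref{residual}) completes the proof.
\end{proof}

Let $P$ be $K$-regular, and let $k=d_0+1$ be the dimension of $\LL$ in $L^2(P)$. Let $\W$ be the isonormal process on $L^2([0,1])\otimes L^2(P)$, so that $\D_P(s,f)=\W(\psi_s\otimes\bar f)$. Put
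$$
\Theta_s=\{\psi_s\otimes\bar f:f\in\HH\},\qquad\Theta=\bigcup_{s\in[0,1]}\Theta_s.
$$
The elements of $\Theta$ have norm at most $1/4$. Up to null sets, the members of $\HH$ are exactly the functions $\1(h\ge0)$ with $h\in\LL$ of norm one. Sets of this form make up a class of VC dimension at most $k$. By (F1), $\Theta$ thus has covering numbers at most $(C/\vep)^{Ck}$. By (\ref{smallball}), $P(h=0)=0$ for such $h$, so each $\Theta_s$ is symmetric. Therefore
$$
T_{P,\vee}=\sup_{t\in\Theta}\W(t),\qquad T_{P,+}=\int_0^1\sup_{t\in\Theta_s}\W(t)\,\dd s.
$$
Write $T=T_{P,\bullet}$. Given a projection $\Pi$ of finite rank, let $T^\perp$ be defined in the same way from the process $t\mapsto\W(\Pi^\perp t)$.

\begin{lem}
\label{lem_radial}
Let $\Pi$ have rank $l\ge1$, and let $\chi_l$ be the norm of a standard normal vector in $\R^l$. For all $a,r,\vep>0$ and $x\in\R$,
$$
\Pr(x\le T\le x+\vep)\le Cr\vep/a+\Pr(T-T^\perp<a)+\Pr(\chi_l>r).
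$$
\end{lem}

\begin{proof}
Write $\W(t)=\chi_l\langle e,t\rangle+\W(\Pi^\perp t)$, where $e$ is uniform on the unit sphere of the range of $\Pi$, and where $\chi_l$, $e$ and $\W\circ\Pi^\perp$ are independent. Given the last two, $T=\gamma(\chi_l)$ for a convex function $\gamma$ with $\gamma(0)=T^\perp$. Consider the set of $y\in(0,r]$ such that $\gamma(y)-\gamma(0)\ge a$ and $\gamma(y)\in[x,x+\vep]$. If $y<y'$ both belong to it, convexity gives
$$
\vep\ge\gamma(y')-\gamma(y)\ge(y'-y)\,a/r.
$$
The set thus has diameter at most $r\vep/a$. The density of $\chi_l$ is bounded by an absolute constant, and the claim follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm_anti}.]
By (\ref{smallball}), for every $h\in\LL$ of norm one and every measurable set $B$,
\begin{equation}
\label{mass}
\int_B|h|\,\dd P\ge\int_0^\infty\{P(B)-K\sqrt y\}_+\dd y=\frac{P(B)^3}{3K^2}.
\end{equation}

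{\em Step 1: the width is large.} Let $Z$ be a standard Gaussian element of $\LL$. Project $\HH\subset L^2(P)$ on $\LL$ and choose $f=\1(Z\ge0)$. By symmetry and (\ref{mass}),
$$
w(\HH)\ge\E\int Z_+\,\dd P=\frac12\,\E\int|Z|\,\dd P\ge\frac{\E\chi_k}{6K^2}.
$$
Centering the functions changes the width by at most one, and $\|\psi_s\|^2=s(1-s)$. So, when $k$ exceeds a constant depending on $K$,
\begin{equation}
\label{lower}
w(\Theta)\ge w(\Theta_s)\ge c_K\sqrt k,\qquad s\in[1/4,3/4].
\end{equation}

{\em Step 2: $\Theta$ is a bounded union of near-graphs.} Let $\Pi_0$ be the projection of $L^2(P)$ on $\{\bar h:h\in\LL\}$, and let $\Pi$ be the projection on $\{\psi_{1/2}\otimes\bar h:h\in\LL\}$. The rank of $\Pi$ is $k-1$ or $k$. With $\beta(s)=s\wedge(1-s)$,
$$
\Pi(\psi_s\otimes\bar f)=\beta(s)\,(2\psi_{1/2})\otimes\Pi_0\bar f,\qquad\|2\psi_{1/2}\|=1.
$$
Let $J$ be an integer. Cover $\Theta$ by at most $J^2$ pieces, according to the square of side $1/J$ that contains $(s,Pf)$.

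Take $t=\psi_s\otimes\bar f$ and $t'=\psi_{s'}\otimes\bar g$ in the same piece, and let $D=P(f\ne g)$. Write $f=\1(h\ge0)$ with $h\in\LL$ of norm one. Then $(f-g)h=|h|\1(f\ne g)$, and (\ref{mass}) gives
$$
\frac{D^3}{3K^2}\le P\{(\bar f-\bar g)\bar h\}+(Pf-Pg)Ph\le\|\Pi_0(\bar f-\bar g)\|+\frac1J.
$$
Since $|s-s'|\le1/J$, we also have
$$
\|t-t'\|\le\{\beta(s)D\}^{1/2}+J^{-1/2},\qquad\beta(s)\|\Pi_0(\bar f-\bar g)\|\le\|\Pi(t-t')\|+1/J.
$$
If $\|\Pi(t-t')\|\le1/J$, these three inequalities give $\{\beta(s)D\}^3\le9K^2/J$, and hence
$$
\|t-t'\|\le\delta_J:=(9K^2/J)^{1/6}+J^{-1/2}.
$$
Otherwise $\|t-t'\|\le1\le J\|\Pi(t-t')\|$. Each piece therefore satisfies (\ref{coarse}) with $\delta=\delta_J$ and $L=J$.

{\em Step 3: large $k$.} As $J\to\infty$, $\delta_J\{\log(CJ/\delta_J)\}^{1/2}\to0$. We can therefore fix $J$, depending only on $K$, such that $\delta_J\le1/4$ and the right-hand side of (\ref{residual}), with $m=Ck$, is at most half the lower bound in (\ref{lower}). Let $\eta=1/(32J^2)$.

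Let $A$ be $\Theta$, or $\Theta_s$ with $s\in[1/4,3/4]$. For each nonempty intersection $A'$ of $A$ with a piece, Lemma~\ref{lem_width} gives
$$
(1-\eta/4)\,w(\Pi^\perp A')\le(1-\eta/2)\,w(A)\le(1-\eta/4)^2w(A).
$$
There are at most $J^2$ such intersections, and the supremum over each is sub-Gaussian with variance factor $1/16$. Hence
$$
w(\Pi^\perp A)\le(1-\eta/4)\,w(A)+\sqrt{\log J}.
$$
For the remaining values of $s$, we simply use $w(\Pi^\perp\Theta_s)\le w(\Theta_s)$. By (\ref{lower}), for both statistics and for a new constant $c_K$,
$$
\E(T-T^\perp)\ge2c_K\sqrt k
$$
once $k$ exceeds a constant depending on $K$. By Gaussian concentration of $T$ and $T^\perp$, we get $\Pr(T-T^\perp<c_K\sqrt k)\le2e^{-k/C_K}$. Also $\Pr(\chi_k>2\sqrt k)\le e^{-k/2}$. Lemma~\ref{lem_radial}, with $a=c_K\sqrt k$ and $r=2\sqrt k$, now gives (\ref{anti}). For smaller $k$, (\ref{anti}) holds trivially after enlarging $C_K$.

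{\em Step 4: bounded $k$.} In view of (\ref{anti}), it is enough to prove the last assertion for $k\le k_1$, where $k_1$ is arbitrary but fixed. Let $a\in(0,1)$, and now let $\Pi$ be the projection on the span of a minimal $\delta$-net of $\Theta$. The set $\Pi^\perp\Theta$ lies in the ball of radius $\delta$. By Dudley's bound, we may choose $\delta$, depending only on $a$ and $k_1$, so that $\E T^\perp\le w(\Pi^\perp\Theta)\le a^2$. As $T^\perp\ge0$, this gives $\Pr(T^\perp>a)\le a$.

Since $P$ is not a point mass, it has a non-constant projection, and this projection has no atoms by (\ref{smallball}). So some $f\in\HH$ has $Pf=1/2$. Then $T\ge|\int_0^1\D_P(s,f)\dd s|$, and the integral is centered normal with variance $1/48$. Hence $\Pr(T<2a)\le Ca$, and so $\Pr(T-T^\perp<a)\le Ca$.

The rank $l$ of $\Pi$ is bounded in terms of $a$ and $k_1$. We can thus choose $r=r(a,k_1)$ with $\Pr(\chi_l>r)\le a$. Lemma~\ref{lem_radial} gives $\Pr(x\le T\le x+\vep)\le Cr\vep/a+Ca$. Let $\vep\to0$, and then $a\to0$.
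\end{proof}

\subsection{Proofs of Theorem~\ref{thm_level} and Proposition~\ref{prop_margin}}

By Strassen's theorem, the conclusion of Theorem~\ref{thm_boot} can be restated as follows. There are $\vep_n\to0$ and independent copies $T_0,\dots,T_N$ of $T_{P_n,\bullet}$, coupled with the statistics so that
\begin{equation}
\label{coupling}
\Pr\Big(\max_{0\le j\le N}|T^{(j)}_{n,\bullet}-T_j|>\vep_n\Big)\le\vep_n.
\end{equation}
Let $p^\circ=N^{-1}\sum_{j=1}^N\1(T_j\ge T_0)$.

\begin{proof}[\bf Proof of Theorem~\ref{thm_level}.]
Let $P_n'$ be $K$-regular and within distance $d_n/n$ of $P_n$. Samples from the two laws can be coupled so that they differ at $O_\Pr(d_n)$ indices. Each of $\D_n$, $\widecheck\D_n$ and $\widehat\D_n$ has the form $n^{-1/2}\sum_iw_i(s)f(X_i)$, where the weights do not depend on the data and $|w_i(s)|\le1+2\max_l|\xi_l|$. The statistics and replicates computed from the two samples thus differ by $O_\Pr\{d_n(\log n/n)^{1/2}\}=o_\Pr(1)$. By Theorem~\ref{thm_boot} for $P_n'$, (\ref{coupling}) holds with copies of $T_{P_n',\bullet}$.

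By Theorem~\ref{thm_anti}, these copies have no atoms, so $p^\circ$ is uniform on $\{0,1/N,\dots,1\}$. Moreover,
$$
\Pr(p_{n,N}\ne p^\circ)\le\vep_n+N\Pr(|T_1-T_0|\le2\vep_n)\le\vep_n+N\omega_K(4\vep_n)\to0.
$$
This proves the claim for $p_{n,N}$. The claim for $p_{n,\infty}$ follows by letting $N\to\infty$, since $\E(p_{n,N}-p_{n,\infty})^2\le1/(4N)$ for all $n$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop_margin}.]
By (\ref{coupling}), $p^\eta_{n,N}\ge p^\circ$ with probability tending to one. By exchangeability, $\Pr(p^\circ\le\alpha)\le(\ip{\alpha N}+1)/(N+1)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop_fail}}

Both examples use a variable with many rare categories. Let $m=m_n\le n$ be an integer, and let $\mu=\mu_n$ satisfy $\mu\to\infty$ and $\mu=o(m)$. Let $R$ take each value in $\{1,\dots,m\}$ with probability $\mu/(nm)$, and the value $0$ otherwise. For $B\subset\{1,\dots,m\}$, let $g_B=\1(R\in B)$.

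\begin{lem}
\label{lem_rare}
Uniformly in $s\in[0,1]$,
$$
\max_B\D_n(s,g_B)\ge\frac\mu{\sqrt n}\{s(1-s)-o_\Pr(1)\},\quad\max_B|\widecheck\D_n(s,g_B)|\le\frac\mu{\sqrt n}\Big\{\sqrt{\tfrac2\pi}\,s(1-s)+o_\Pr(1)\Big\},
$$
and $\max_B|\D_n(s,g_B)|=O_\Pr(\mu/\sqrt n)$.
\end{lem}

\begin{proof}
Let $I=\{i:R_i\ne0\}$. The last claim follows from $\E|I|=\mu$. By Kolmogorov's maximal inequality, the number of $i\in I$ with $i\le\ip{ns}$ is $\mu s+O_\Pr(\sqrt\mu)$, uniformly in $s$. The expected number of $i\in I$ whose category occurs more than once is at most $\mu^2/m=o(\mu)$. The first claim follows by taking for $B$ the categories that occur exactly once, and at an index $i\le\ip{ns}$.

The centering by $\P_ng_B$ contributes $O_\Pr(\mu/n)$ to $\widecheck\D_n(s,g_B)$, uniformly in $s$ and $B$. The absolute value of the remaining term is at most the larger of the two sums $n^{-1/2}\sum_{i\in I}\{\pm c_i(s)\xi_i\}_+$. We have $\E(\xi_1)_+=(2\pi)^{-1/2}$. By Kolmogorov's inequality again, each of these sums equals $n^{-1/2}\{2\mu s(1-s)(2\pi)^{-1/2}+O_\Pr(\sqrt\mu)\}$, uniformly in $s$.
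\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop_fail}~(i).]
Take $m=\min(d_n-1,n)$ and $\mu=(m\sqrt n)^{1/2}$. Then $\mu=o(m)$ and $\mu/\sqrt n\to\infty$. Let $Z$ be standard normal and independent of $R$, and let $e_1,\dots,e_{d_n}$ be the canonical basis. Let $P_n$ be the law of the vector equal to $Ze_1$ if $R=0$, and to $e_{R+1}$ otherwise. For large $n$, it is within distance $\mu/n\le d_n/n$ of the law of $Ze_1$, which is $2$-regular.

On the support of $P_n$, every member of $\HH$ or $\OO$ has the form $\1(R=0,Z\in A)+g_B$, where $A$ is a half-line, $\emptyset$ or $\R$. The first terms form a class of VC dimension at most two, so they contribute $O_\Pr(1)$ by (\ref{size}). Conversely, every $g_B$ is the trace of a member of $\HH$, and every $1-g_B$ is the trace of a member of $\OO$.

Let $c_\vee=1/4$ and $c_+=1/6$. Lemma~\ref{lem_rare} gives $T_{n,\vee}=O_\Pr(\mu/\sqrt n)$ and
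$$
T_{n,\bullet}\ge\frac\mu{\sqrt n}\{c_\bullet-o_\Pr(1)\},\qquad\|\widecheck\D_n\|_\bullet\le\frac\mu{\sqrt n}\big\{\sqrt{2/\pi}\,c_\bullet+o_\Pr(1)\big\}.
$$
By Lemma~\ref{lem_hat}, the last bound also holds for $\widehat\D_n$. The claim follows because $\sqrt{2/\pi}<1$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop_fail}~(ii).]
Take
$$
m=\ip{\min(v_n/2,\sqrt n)},\qquad\mu=(mn^{1/3}\log n)^{1/2},\qquad p=\lceil\exp(n^{1/3})\rceil.
$$
Then $\mu=o(m)$ and $n^{-1/6}\log n=o(\mu/\sqrt n)$. Let $P_n$ be the law of $(R,Z_1,\dots,Z_p)$, where the $Z_l$ are independent Bernoulli variables with parameter $1/2$, independent of $R$. Let $f_l=\1(R=0,Z_l=1)$, and let $\FF_n$ consist of all the sums $f_l+g_B$. For large $n$, its VC dimension is at most $m+\log_2p\le v_n$. All its members have expectation within $\mu/n$ of $1/2$.

Let $n$ be even and $n'=n-|I|$. Given $R_1,\dots,R_n$, we can write $4\sqrt n\,\D_n(1/2,f_l)=S_l+E$, where $S_1,\dots,S_p$ are independent simple random walks of $n'$ steps and $E=-2\sum_{i\in I}c_i(1/2)=O_\Pr(\sqrt\mu)$. For $0\le x\le n'$ with the parity of $n'$, the usual entropy bound on binomial coefficients gives
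$$
\Pr(S_l=x\mid R_1,\dots,R_n)\ge\frac1{n'+1}\exp\left(-\frac{x^2}{2n'}-\frac{x^4}{n'^3}\right).
$$
Let $x$ be the largest such integer not exceeding $\{2n'(\log p-3\log n)\}^{1/2}$. When $n'\ge n/2$, the right-hand side is at least $cn^2/p$. Hence $\max_lS_l\ge x$ with probability tending to one, and
\begin{equation}
\label{bulk1}
\max_l\D_n(1/2,f_l)\ge\tfrac14\sqrt{2\log p}-o_\Pr(\mu/\sqrt n).
\end{equation}

By Hoeffding's inequality, $\max_l|\P_nf_l-1/2|=O_\Pr(n^{-1/3})$. Given the data, each $\widecheck\D_n(s,f_l)$ is therefore centered normal, with standard deviation at most $1/4+O_\Pr(n^{-1/3})$ uniformly in $s$ and $l$. A union bound over the $np$ values of $(\ip{ns},l)$ shows that, with probability tending to one,
\begin{equation}
\label{bulk2}
\max_{s,l}|\widecheck\D_n(s,f_l)|\le\{\tfrac14+O_\Pr(n^{-1/3})\}\sqrt{2\log p+4\log n}=\tfrac14\sqrt{2\log p}+o_\Pr(\mu/\sqrt n).
\end{equation}
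The processes are additive in $f$. Thus (\ref{bulk1}), (\ref{bulk2}) and Lemma~\ref{lem_rare} give
$$
T_{n,\vee}-\|\widecheck\D_n\|_\vee\ge\frac\mu{4\sqrt n}\big\{1-\sqrt{2/\pi}-o_\Pr(1)\big\}.
$$
Finally, (\ref{size}) applied to the $f_l$, together with Lemma~\ref{lem_rare}, gives $T_{n,\vee}=O_\Pr(n^{1/6})$. By Lemma~\ref{lem_hat}, $\|\widecheck\D_n-\widehat\D_n\|_\vee=O_\Pr(n^{-1/6}\sqrt{\log n})=o_\Pr(\mu/\sqrt n)$. So, for either multiplier process, each replicate is smaller than $T_{n,\vee}$ with probability tending to one.
\end{proof}

\end{document}
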